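# On boundedness of projections and proximal steps taken in arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Incremental methods visit finitely many subproblems in an order that is not known in advance, and the subproblems need not have a common solution. We ask when all such iterations are bounded. First, we consider possibly nonconvex quadratic programs in a Hilbert space, each with a Legendre form, a finite optimal value and an asymptotically linear constraint set. Their proximal iterations, with step sizes bounded away from zero, are bounded in every order. Second, we determine the largest class of closed convex sets in $\mathbb R^n$ that contains the hyperplanes and satisfies Meshulam's theorem on products of projections. This class is described by a bounded lifting property, and it contains all nonempty sets defined by finitely many convex polynomial inequalities. Third, we show that in $\mathbb R^n$ asymptotic linearity is necessary as well as sufficient for the nonconvex result, once additional compactly constrained variables, projections onto hyperplanes and arbitrary step sizes are allowed.

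**Keywords:** Quadratic program, Legendre form, asymptotically linear set, products of projections, proximal method, Meshulam's theorem

## 1. Introduction

Let $H$ be a real Hilbert space. Our starting point is the quadratic program

$$\min\Big\{f(x):=\tfrac12\langle Qx,x\rangle+\langle c,x\rangle\ :\ x\in\Delta\Big\},\tag{QP}$$

in which $Q$ is a bounded self-adjoint operator, $c\in H$, and $\Delta\subset H$ is nonempty, closed and convex. We write $0^+\Delta$ for the recession cone of $\Delta$ and put

$$K=\{v\in0^+\Delta:\langle Qv,v\rangle=0\}.$$

In 1956, Frank and Wolfe [1] showed that (QP) is solvable when $\Delta$ is a polyhedron in $\mathbb R^n$ and the optimal value is finite. Versions for Legendre forms in Hilbert spaces are due to Bonnans and Shapiro [2] and to Dong and Tam [3]. In 2024, Tran, Nguyen and Le obtained the following common extension.

**Theorem 1.1** (see [4, Theorem 3.1])

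*If $\langle Qx,x\rangle$ is a Legendre form, $\Delta$ is asymptotically linear with respect to $K$, and $\inf_\Delta f>-\infty$, then (QP) is solvable.*

Solvability of a nonconvex problem does not by itself keep the iterates of an algorithm bounded (see Example 3.2). For a single program over a polyhedron, Tuan [5] and Cuong, Lim and Yen [6] settled this question using the error bound of Luo and Tseng [7].

**Theorem 1.2** (see [5], [6])

*Let $\Delta\subset\mathbb R^n$ be a polyhedron and let (QP) be solvable. Then the gradient projection method and the proximal method, with a sufficiently small constant step size, converge to a Karush–Kuhn–Tucker (KKT) point.*

When several problems are visited in arbitrary order, their objectives need not decrease along the iteration. If there is no common solution, Fejér monotonicity is also lost. An early boundedness result in this setting is the perceptron cycling theorem (see Block and Levin [8]). Projections onto hyperplanes of $\mathbb R^n$ were treated by Aharoni, Duchet and Wajnryb [9] in 1984, and projections onto affine subspaces by Meshulam [10] in 1996. Recently, Bauschke and Tung extended Meshulam's theorem to polyhedra.

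**Theorem 1.3** (see [11, Theorem 3.2])

*Let $C_1,\dots,C_m$ be nonempty polyhedra in $H$ and let $0\le\bar\lambda<2$. Every sequence of the form*

$$x^{k+1}=(1-\lambda_k)x^k+\lambda_kP_{C_{j_k}}x^k,\qquad j_k\in\{1,\dots,m\},\quad\lambda_k\in[0,\bar\lambda],\tag{1}$$

*is bounded.*

They also showed that the conclusion fails for a line and the epigraph of the exponential function, and for two closed affine subspaces of an infinite-dimensional space. To our knowledge, the non-polyhedral sets for which it holds have not been identified.

This paper studies boundedness in arbitrary order beyond polyhedra, for both nonconvex and convex problems.

- For finitely many programs satisfying the hypotheses of Theorem 1.1, proximal steps with sizes bounded away from zero have a common Lyapunov function (Theorem 3.1).
- In $\mathbb R^n$, Theorem 1.3 extends to proximal steps of convex functions with *bounded lifting*. These include all convex polynomial programs with finite value (Theorem 3.2 and Lemma 2.2).
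- For a closed convex set in $\mathbb R^n$, bounded lifting is also necessary, even if the other sets are hyperplanes and no relaxation is used (Theorem 3.3).
- A closed convex set in $\mathbb R^n$ is asymptotically linear exactly when the nonconvex result holds, for all step sizes and together with hyperplane projections, on its products with compact convex sets (Theorem 3.4).

## 2. Preliminaries

For a nonempty closed convex set $C$, let $P_C$, $N_C$ and $\iota_C$ denote the projection, the normal cone and the indicator function. We use the following standard facts (see [12], [13]).

* If $x^k\in C$, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\rightharpoonup v$, then $v\in0^+C$.

* Let $F$ be a proper lower semicontinuous (lsc) convex function on $\mathbb R^n$. Its nonempty sublevel sets have a common recession cone, denoted by $\operatorname{rec}F$. A vector $v$ belongs to it if and only if $t\mapsto F(x+tv)$ is nonincreasing for every $x$.

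* For $\gamma>0$, let $\operatorname{prox}_{\gamma F}x$ be the minimizer of $F+\|\cdot-x\|^2/(2\gamma)$. For $\lambda\in[0,2]$, the map $(1-\lambda)I+\lambda\operatorname{prox}_{\gamma F}$ is nonexpansive and fixes every minimizer $z$ of $F$. Moreover,
$$\langle x-y,y-z\rangle\ge0\quad\text{for }y=\operatorname{prox}_{\gamma F}x.\tag{2}$$

**Definition 2.1** (see [2])

The form $q(x)=\langle Qx,x\rangle$ is a *Legendre form* if it is weakly lsc and the conditions $x^k\rightharpoonup x$, $q(x^k)\to q(x)$ imply $x^k\to x$. In finite dimension every quadratic form has this property.

**Definition 2.2** (see [4], [14], [15])

The set $\Delta$ is *asymptotically linear with respect to* a cone $K\subset0^+\Delta$ if, whenever $x^k\in\Delta$, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to v\in K$, there is $\delta>0$ such that $x^k-\delta v\in\Delta$ for all large $k$. If this holds for $K=0^+\Delta$, we call $\Delta$ *asymptotically linear*.

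In [4] this is required for weakly convergent directions, so our condition is implied by the one used there.

**Definition 2.3**

A *proximal step* of size $\gamma>0$ for (QP) is a pair $(x,y)\in H\times\Delta$ with

$$x-y\in\gamma\big(Qy+c+N_\Delta(y)\big).$$

A *gradient step* of size $\gamma$ is a pair $(x,y)\in\Delta\times\Delta$ with $y=P_\Delta(x-\gamma(Qx+c))$, that is,

$$x-y\in\gamma\big(Qx+c+N_\Delta(y)\big).$$

Thus a proximal step may end at any KKT point of $f+\|\cdot-x\|^2/(2\gamma)$ on $\Delta$. This function has a global minimizer on $\Delta$ whenever $f$ is weakly lsc and bounded below there. For $f=0$, a proximal step is a projection.

**Definition 2.4**

A proper lsc convex function $F$ on a Euclidean space $X$ has *bounded lifting* if, for every linear map $\pi$ from $X$ to a Euclidean space and every $r>0$, there is $R>0$ with the following property. For each $x\in\operatorname{dom}F$ with $\|\pi x\|\le r$, there is $x'$ such that

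$$\pi x'=\pi x,\qquad\|x'\|\le R,\qquad F(x')\le\min\{F(x),R\}.$$

A nonempty closed convex set $C$ has bounded lifting if $\iota_C$ does. This means that, for each $\pi$, every bounded subset of $\pi(C)$ is the image of a bounded subset of $C$.

**Remark 2.1**

It suffices to test orthogonal projections $\pi$. Let $F$ have bounded lifting. Taking $\pi=0$ shows that $F$ has a minimizer. Taking $\pi=I$ shows that $F$ is bounded on bounded subsets of $\operatorname{dom}F$. Hence $\operatorname{dom}F$ is closed, and it is a set with bounded lifting.

**Lemma 2.1**

*Let $G$ have bounded lifting, let $v\in\operatorname{rec}G$ be a unit vector, and put $G_v(y)=\inf_tG(y+tv)$ for $y\in v^\perp$. Then $G_v$ has bounded lifting on $v^\perp$. Moreover, for each $r>0$ there is $t_0$ such that*

$$G(y+tv)=G_v(y)\qquad(y\in v^\perp,\ \|y\|\le r,\ t\ge t_0).\tag{3}$$

*Proof.* Let $\pi$ be the orthogonal projection onto $v^\perp$, and let $R$ correspond to $\pi$ and $r$. For $\|y\|\le r$, the infimum defining $G_v(y)$ may be restricted to $|t|\le R$. Since $G(y+tv)$ is nonincreasing in $t$, (3) holds with $t_0=R$. It follows that $G_v$ is proper, lsc and convex.

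Let $\pi'$ be a linear map on $v^\perp$. Given $y\in\operatorname{dom}G_v$, choose $x$ with $\pi x=y$ and $G(x)=G_v(y)$. Apply Definition 2.4 to $G$, $\pi'\pi$ and $x$ to obtain $x'$. Then $\pi x'$ has the properties required for $G_v$, $\pi'$ and $y$. ∎

The next lemma uses the classical recession argument for convex polynomials (see Belousov and Klatte [16]).

**Lemma 2.2**

*Let $C\subset\mathbb R^n$ be a nonempty set defined by finitely many convex polynomial inequalities. Let $p$ be a maximum of finitely many convex polynomials, with $\inf_Cp>-\infty$. Then $F=p+\iota_C$ has bounded lifting.*

*Proof.* We first prove the following assertion. For convex polynomials $g_1,\dots,g_m$ and $r>0$, there is $R$ such that every solvable system $g_i(x)\le b_i$ $(1\le i\le m)$ with $|b_i|\le r$ has a solution of norm at most $R$.

We use induction on $n+m$, the cases $n=0$ and $m=0$ being trivial. If the set $\{x:g_i(x)\le r\text{ for all }i\}$ is bounded, there is nothing to prove. Otherwise it has a recession direction $v\ne0$. Each function $t\mapsto g_i(x+tv)$ is then a nonincreasing convex polynomial, hence affine. Its slope is the value at $v$ of the recession function of $g_i$, so it does not depend on $x$. Thus

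$$g_i(x+tv)=g_i(x)-\kappa_it,\qquad\kappa_i\ge0.$$

If all $\kappa_i$ vanish, we restrict the system to $v^\perp$. If not, the inequalities with $\kappa_i=0$ have uniformly bounded solutions by induction. Adding one fixed large multiple of $v$ to these solutions satisfies the other inequalities. This proves the assertion.

Now fix $\pi$ and $r$, and regard each linear equation as two inequalities. By the assertion, all nonempty fibers $C\cap\pi^{-1}(y)$ with $\|y\|\le r$ meet a fixed ball. Let $M$ be the maximum of $p$ on this ball. For $x$ in such a fiber, the system

$$x'\in C,\qquad\pi x'=\pi x,\qquad p(x')\le\min\{p(x),M\}$$

is solvable. Its right-hand sides are uniformly bounded because $\inf_Cp>-\infty$. A second application of the assertion gives the required $x'$. ∎

The next lemma turns a condition on individual directions into a global one. The resulting invariant sets are balls with finitely many caps removed. Large invariant convex regions have been used for a related purpose by Adler et al. [17].

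**Lemma 2.3**

*Let $\mathcal T\subset H\times H$. Call a sequence $(x^k,y^k)\in\mathcal T$ escaping if $\|y^k\|\to\infty$ and $\limsup\|x^k\|/\|y^k\|\le1$. Suppose that every escaping sequence has a subsequence along which $y^k/\|y^k\|$ converges strongly to some $v$ and $\langle y^k-x^k,v\rangle\le0$. Then there are $R>0$ and finitely many vectors $w_i$, with $\|w_i\|\le2$, such that*

$$V(x)=\max\{\|x\|,\langle w_1,x\rangle,\dots,\langle w_N,x\rangle\}\tag{4}$$

*satisfies $V(y)\le\max\{V(x),2R\}$ for all $(x,y)\in\mathcal T$.*

*Proof.* Let $\Omega$ be the set of strong limits of $y^k/\|y^k\|$ along escaping sequences. Given $v^j\in\Omega$, choose $(x^j,y^j)\in\mathcal T$ with

$$\|y^j\|\ge j,\qquad\|x^j\|\le(1+1/j)\|y^j\|,\qquad\big\|y^j/\|y^j\|-v^j\big\|\le1/j.$$

This sequence is escaping, so a subsequence of $(v^j)$ converges to a point of $\Omega$. Hence $\Omega$ is compact, possibly empty.

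For each $v\in\Omega$ there is $\delta\in(0,1/2]$ such that $\langle y-x,v\rangle\le0$ for all $(x,y)\in\mathcal T$ satisfying

$$\|y\|\ge1/\delta,\qquad(1-\delta)\|x\|\le\|y\|,\qquad\langle y,v\rangle\ge(1-\delta)\|y\|.\tag{5}$$

Indeed, counterexamples for $\delta=1/k$ would form an escaping sequence with limit direction $v$ that violates the hypothesis.

Cover $\Omega$ by finitely many of the corresponding open sets $U_i=\{u:\langle u,v_i\rangle>1-\delta_i\}$, and put $w_i=v_i/(1-\delta_i)$. By the hypothesis, there is $R>0$, larger than all $1/\delta_i$, such that $y/\|y\|\in\bigcup_iU_i$ whenever $(x,y)\in\mathcal T$, $\|y\|\ge R$ and $\|x\|\le\|y\|$.

Let $(x,y)\in\mathcal T$. If $\|y\|<R$, then $V(y)\le2R$. Suppose that $\|y\|\ge R$ and $V(y)>V(x)$.

If $V(y)=\|y\|$, then $\|x\|<\|y\|$. So $y/\|y\|$ lies in some $U_i$, which gives $V(y)>\|y\|$, a contradiction. Therefore $V(y)=\langle w_i,y\rangle>\|y\|$ for some $i$. Since also $\|x\|<V(y)\le\|y\|/(1-\delta_i)$, condition (5) holds for $v_i$ and $\delta_i$. Thus

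$$V(y)=\langle w_i,y\rangle\le\langle w_i,x\rangle\le V(x),$$

which is again a contradiction. ∎

The last two lemmas are needed for the converse results.

**Lemma 2.4**

*Let $\pi$ be the orthogonal projection onto a nonzero subspace $E\subset\mathbb R^n$, and let $W$ be a bounded subset of an affine hyperplane of $E$. There is a finite family of hyperplanes of $\mathbb R^n$, with normals in $E$, that has the following property. For all $x\in\mathbb R^n$, $w\in W$ and $\varepsilon>0$, some finite product of projections onto these hyperplanes takes $x$ to within $\varepsilon$ of $w+x-\pi x$.*

*Proof.* Choose orthonormal coordinates $s_1,\dots,s_d$ on $E$ so that $W\subset\{s_d=h,\ |s_i|\le M\ (i<d)\}$. Take the hyperplanes

$$L_0=\{s_d=h\},\qquad L_i^\pm=\{s_i\mp M=s_d-h\}\quad(i<d).$$

Projections onto them do not change $x-\pi x$. First project onto $L_0$. On $L_0$, the map $P_{L_0}P_{L_i^\pm}$ replaces $s_i$ by $(s_i\pm M)/2$ and fixes the other coordinates. After $N$ such maps, the $i$-th coordinate is $2^{-N}s_i+M\sum_{l=1}^N\pm2^{-l}$, with arbitrary signs. These numbers approximate every point of $[-M,M]$ as $N\to\infty$. Treating the coordinates one after another proves the lemma. ∎

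**Lemma 2.5** (Mirkil [18])

*A closed convex cone in $\mathbb R^n$ is polyhedral if its image under every linear map into $\mathbb R^2$ is closed.*

## 3. Main results

We begin with nonconvex programs. Let $(\mathrm{QP}_j)$, $j=1,\dots,m$, be problems of the form (QP), with data $f_j,Q_j,\Delta_j$ and cones $K_j$. The sets $\Delta_j$ may be disjoint.

**Theorem 3.1**

*Suppose that, for each $j$, the form $\langle Q_jx,x\rangle$ is a Legendre form, $\Delta_j$ is asymptotically linear with respect to $K_j$, and $f_j$ is bounded below on $\Delta_j$. Fix $0<\gamma_0\le\gamma_1$ with $\gamma_1\max_j\|Q_j\|<2$. Let $\mathcal T$ consist of all proximal steps of size at least $\gamma_0$ and all gradient steps of size in $[\gamma_0,\gamma_1]$ for these problems.*

*Then there are $R>0$ and a function $V$ of the form (4) such that $V(y)\le\max\{V(x),2R\}$ on $\mathcal T$. In particular, every sequence with $(x^k,x^{k+1})\in\mathcal T$ for all $k$ satisfies*

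$$\|x^k\|\le2\max\{\|x^0\|,R\}.$$

*If $H$ is finite-dimensional and all $\Delta_j$ are asymptotically linear, the lower bound $\gamma_0$ on the step sizes can be omitted.*

*Proof.* We verify the hypothesis of Lemma 2.3. Let $(x^k,y^k)$ be an escaping sequence, with step sizes $\tau_k$. After passing to a subsequence, all steps are of one kind and belong to one problem, whose index we drop. A translation changes neither the escaping property nor the limit directions, so we may assume $0\in\Delta$.

Put $q(x)=\langle Qx,x\rangle$, $t_k=\|y^k\|$ and $u^k=y^k/t_k$. We may assume $u^k\rightharpoonup v\in0^+\Delta$. Since $f$ is bounded below on every half-line $z+\mathbb R_+v$ with $z\in\Delta$, we have

$$q(v)\ge0,\qquad\text{and}\qquad q(v)=0\ \Rightarrow\ \langle Qz+c,v\rangle\ge0\ \text{ for all }z\in\Delta.\tag{6}$$

Write

$$x^k-y^k=\tau_k(Qz^k+c+\eta^k),\qquad\eta^k\in N_\Delta(y^k),\tag{7}$$

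where $z^k=y^k$ for proximal steps and $z^k=x^k$ for gradient steps. In both cases $z^k\in\Delta$ and $\langle\eta^k,y^k\rangle\ge0$. We claim that

$$\limsup q(u^k)\le0.\tag{8}$$

For proximal steps, the scalar product of (7) with $y^k$ gives

$$q(u^k)\le\frac1{\tau_k}\Big(\frac{\|x^k\|}{t_k}-1\Big)+\frac{\|c\|}{t_k},$$

and (8) follows from $\tau_k\ge\gamma_0$.

For gradient steps, the same scalar product and the identity $4\langle Qx,y\rangle=q(x+y)-q(x-y)$ give

$$\Big(1-\frac{\gamma_1\|Q\|}2\Big)\|x^k-y^k\|^2+\frac{\tau_k}2q(x^k+y^k)\le\|x^k\|^2-t_k^2+2\gamma_1\|c\|t_k.\tag{9}$$

The right-hand side is at most $o(t_k^2)$. Since $f$ is bounded below at the points $(x^k+y^k)/2\in\Delta$, we have $q(x^k+y^k)\ge-O(t_k)$. Hence

$$\|x^k-y^k\|=o(t_k).\tag{10}$$

Using $\tau_k\ge\gamma_0$ in (9), we also obtain $q(x^k+y^k)\le o(t_k^2)$. Together with (10), this proves (8).

We now use the Legendre property as in [2], [4]. By (6), (8) and weak lower semicontinuity, $q(u^k)\to q(v)=0$. Hence $u^k\to v$ strongly and $v\in K$. Asymptotic linearity gives $y^k-\delta v\in\Delta$ for large $k$, and so $\langle\eta^k,v\rangle\ge0$. Now (6) and (7) yield $\langle y^k-x^k,v\rangle\le0$ for large $k$, as required.

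For the last assertion, $u^k\to v$ holds automatically, and $\langle\eta^k,v\rangle\ge0$ for large $k$ whatever the value of $q(v)$. If $q(v)=0$, we conclude as before. Suppose that $q(v)>0$. The proof of (10) did not use $\gamma_0$, so $z^k/t_k\to v$ for both kinds of steps. Thus $\langle Qz^k+c,v\rangle\to+\infty$, and (7) gives the same conclusion. ∎

**Remark 3.1**

Theorem 3.1 contains Theorem 1.1. For $\gamma\ge1$, let $y_\gamma$ minimize $f+\|\cdot\|^2/(2\gamma)$ on $\Delta$. The pairs $(0,y_\gamma)$ are proximal steps, so the points $y_\gamma$ are bounded. Every weak cluster point as $\gamma\to\infty$ solves (QP).

For convex problems, a much larger class of sets is admissible. As in Meshulam's proof [10], we use induction on the dimension. The new step is to construct a Lyapunov function near each direction at infinity and to join these functions by taking a minimum.

**Theorem 3.2**

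*Let $F_1,\dots,F_m$ be convex functions on $\mathbb R^n$ with bounded lifting, and let $1\le\bar\lambda<2$. Let $\mathcal R$ be the set of maps*

$$(1-\lambda)I+\lambda\operatorname{prox}_{\gamma F_j},\qquad1\le j\le m,\quad\gamma>0,\quad0\le\lambda\le\bar\lambda.$$

*Then some nonempty bounded set is invariant under all maps in $\mathcal R$. Moreover, there is a constant $\kappa$ such that*

$$\|T_k\cdots T_1x\|\le\|x\|+\kappa\qquad(x\in\mathbb R^n,\ k\ge1,\ T_1,\dots,T_k\in\mathcal R).\tag{11}$$

*Proof.* The maps are nonexpansive, so (11) follows from the existence of a nonempty bounded invariant set. We construct such a set by induction on $n$. The cases $n=0$ and $m=0$ are trivial. Fix a minimizer $z_j$ of each $F_j$.

*Step 1: reduction along one direction.* Fix a unit vector $v$. We say that $j$ is

- of type 1 if $v\in\operatorname{rec}F_j$;
- of type 2 if $v\in0^+(\operatorname{dom}F_j)\setminus\operatorname{rec}F_j$;
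- of type 3 if $v\notin0^+(\operatorname{dom}F_j)$.

Put $G_j=F_j$ for type 1 and $G_j=\iota_{\operatorname{dom}F_j}$ for type 2. Each $G_j$ has bounded lifting, and $v\in\operatorname{rec}G_j$. By Lemma 2.1 and the induction hypothesis, there is a nonempty bounded set $B_v\subset v^\perp$ that is invariant under the relaxed proximal maps of all the functions $(G_j)_v$.

Choose $t_v>0$ such that $G_j(b+tv)=(G_j)_v(b)$ for all these $j$, all $b\in B_v$ and all $t\ge t_v$. For such $b$ and $t$,

$$\operatorname{prox}_{\gamma G_j}(b+tv)=\operatorname{prox}_{\gamma(G_j)_v}(b)+tv.$$

Indeed, the right-hand side is the proximal point of $b+tv$ for the function $(G_j)_v\circ P_{v^\perp}$. This function is at most $G_j$ everywhere. It equals $G_j$ at that point, because the point lies in $B_v+tv$. Consequently,

$$B_v+tv\ \text{ is invariant under the relaxed proximal maps of all }G_j\quad(t\ge t_v).\tag{12}$$

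*Step 2: a Lyapunov function near $v$.* Choose $\delta_v\in(0,1)$ so small that the closed cone

$$\Gamma_v=\{x:\langle x,v\rangle\ge(1-\delta_v)\|x\|\}$$

meets $\operatorname{rec}F_j$ only at $0$ for $j$ of type 2, and meets $0^+(\operatorname{dom}F_j)$ only at $0$ for $j$ of type 3. We claim that for each $t\ge t_v$ there is $\rho$ such that

$$\operatorname{dist}(Tx,B_v+tv)\le\operatorname{dist}(x,B_v+tv)\qquad(T\in\mathcal R,\ x\in\Gamma_v,\ \|x\|\ge\rho).\tag{13}$$

Note that $\delta_v$ does not depend on $t$.

Write $B=B_v+tv$, $y=\operatorname{prox}_{\gamma F_j}x$ and $Tx=(1-\lambda)x+\lambda y$. For type 1, (13) follows from (12) and nonexpansiveness.

For type 2, put $C=\operatorname{dom}F_j$ and $M_j=\sup_{C\cap B}F_j$. This number is finite by (12) and Remark 2.1. Suppose first that $F_j(y)\ge M_j$, and let $S=\{F_j\le F_j(y)\}$. The definition of $y$ gives $y=P_Sx$. For $b\in B$ we have $P_Cb\in C\cap B\subset S\subset C$, so $P_Sb=P_Cb$. By (12), the nonexpansive map $(1-\lambda)I+\lambda P_S$ leaves $B$ invariant. It sends $x$ to $Tx$, which proves (13) in this case.

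In the remaining cases, $y$ belongs to a fixed closed convex set $S_j$, namely $\{F_j\le M_j\}$ for type 2 and $\operatorname{dom}F_j$ for type 3. Since $0^+S_j\cap\Gamma_v=\{0\}$,

$$\|x-y\|\ge\operatorname{dist}(x,S_j)\to\infty\qquad\text{as }\|x\|\to\infty,\ x\in\Gamma_v.$$

For $b\in B$, inequality (2) gives $\langle x-y,x-b\rangle\ge\|x-y\|^2-\|x-y\|\,\|z_j-b\|$. Therefore

$$\|Tx-b\|^2\le\|x-b\|^2-\lambda\|x-y\|\big((2-\bar\lambda)\|x-y\|-2\|z_j-b\|\big).$$

The last bracket is positive for large $x\in\Gamma_v$, uniformly in $b\in B$ and $\gamma$. This proves (13).

*Step 3: joining the local functions.* Choose unit vectors $v_1,\dots,v_N$ such that the open sets $\{u:\langle u,v_i\rangle>1-\delta_i/2\}$ cover the unit sphere, where $\delta_i=\delta_{v_i}$. Let $\beta$ bound the norms of all points of the sets $B_{v_i}$. Fix $t\ge\max_it_{v_i}$ with $t\delta_i\ge4(\beta+1)$ for all $i$, and define

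$$W_i(x)=\operatorname{dist}(x,B_{v_i}+tv_i)+t(1-\delta_i/2),\qquad W=\min_iW_i.$$

Put $u=x/\|x\|$. As $\|x\|\to\infty$, we have $\|x-tv_i\|=\|x\|-t\langle u,v_i\rangle+o(1)$ uniformly in $u$. Hence, for large $\|x\|$,

$$\big|W_i(x)-\|x\|-t\big(1-\delta_i/2-\langle u,v_i\rangle\big)\big|\le\beta+1.$$

By the covering property, $W(x)\le\|x\|+\beta+1$. An index $i$ with $W(x)=W_i(x)$ therefore satisfies

$$t\big(1-\delta_i/2-\langle u,v_i\rangle\big)\le2(\beta+1)\le t\delta_i/2,$$

so that $x\in\Gamma_{v_i}$. By (13), there is $\rho$ such that

$$W(Tx)\le W_i(Tx)\le W_i(x)=W(x)\qquad(T\in\mathcal R,\ \|x\|\ge\rho).$$

If $\|x\|<\rho$, then $\|Tx\|\le\rho':=\rho+2\max_j\|z_j\|$, because $T$ fixes some $z_j$. Let $\alpha$ be the maximum of $W$ on the ball $\{\|x\|\le\rho'\}$. The set $\{W\le\alpha\}$ is nonempty, bounded and invariant under $\mathcal R$. ∎

Combining Theorem 3.2 with Lemma 2.2 gives the following.

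**Corollary 3.1**

*Every sequence (1) is bounded if each $C_j\subset\mathbb R^n$ is a nonempty set defined by finitely many convex polynomial inequalities. More generally, (11) holds for any finite family of convex polynomial programs in $\mathbb R^n$ with finite optimal values.*

For sets, the hypothesis of Theorem 3.2 is exact.

**Theorem 3.3**

*For a nonempty closed convex set $C\subset\mathbb R^n$, the following are equivalent:*

*(i) $C$ has bounded lifting.*

*(ii) For every finite family of hyperplanes, every sequence obtained by projecting onto $C$ and onto these hyperplanes, in any order, is bounded.*

*Hence the sets with bounded lifting form the largest class of closed convex subsets of $\mathbb R^n$ that contains the hyperplanes and whose finite subfamilies satisfy the conclusion of Theorem 1.3.*

*Proof.* Hyperplanes have bounded lifting by Lemma 2.2. In view of Theorem 3.2, it remains to prove that (ii) implies (i).

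Suppose that (i) fails for the orthogonal projection $\pi$ onto a subspace $E$. Then $E\ne\{0\}$. Define the convex function

$$\mu(y)=\inf\{\|x\|:x\in C,\ \pi x=y\}\in[0,+\infty]\qquad(y\in E).$$

There is a convergent sequence $y^k\to\bar y$, with $y^k\in\pi(C)$, such that $\mu(y^k)\to\infty$. Let $G$ be the closure of $\pi(C)$. Interiors and boundaries will be taken in $E$.

We may replace the $y^k$ by a bounded sequence of boundary points of $G$, still with $\mu(y^k)\to\infty$, where infinite values are allowed. This is clear if $G$ has empty interior. Otherwise, $\mu$ is finite and hence locally bounded on $\operatorname{int}G=\operatorname{int}\pi(C)$, so $\bar y$ is a boundary point. Fix $a\in\operatorname{int}G$, and let $\theta_k$ be the value at $y^k-a$ of the gauge of $G-a$. Then $\theta_k\le1$ and $\theta_k\to1$. For large $k$, the points $\tilde y^k=a+(y^k-a)/\theta_k$ lie on the boundary. They are bounded and satisfy $\mu(y^k)\le\max\{\mu(a),\mu(\tilde y^k)\}$, so they can replace the $y^k$.

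Take a cube in $E$ that contains all $y^k$ in its interior. A normal ray to $G$ at $y^k$ meets the boundary of the cube at a point $w^k$, and $P_Gw^k=y^k$. Apply Lemma 2.4 to each facet of the cube, and let $\mathcal L$ be the union of the resulting families. Put $A_k=w^k+E^\perp$, so that $P_{A_k}x=w^k+x-\pi x$.

Fix $k$, a number $r<\mu(y^k)$ and a point $\xi^0$. Consider the alternating projections $\xi^{i+1}=P_CP_{A_k}\xi^i$. For $i\ge1$, these are gradient steps of size one for $\varphi(x)=\frac12\|\pi x-w^k\|^2$ on $C$. Hence

$$\varphi(\xi^{i+1})\le\varphi(\xi^i)-\tfrac12\|\xi^{i+1}-\xi^i\|^2,$$

and $\xi^{i+1}-\xi^i\to0$. Any cluster point $\xi$ is therefore a fixed point of $P_CP_{A_k}$, and so minimizes $\varphi$ on $C$. This forces $\pi\xi=P_Gw^k=y^k$, and thus $\|\xi\|\ge\mu(y^k)>r$. It follows that $\|\xi^N\|>r$ for some $N$, whether or not a cluster point exists.

By Lemma 2.4, each of the $N$ applications of $P_{A_k}$ can be replaced, with error at most $\varepsilon$, by finitely many projections onto members of $\mathcal L$. By nonexpansiveness, the final error is at most $N\varepsilon$. Thus, from any starting point, finitely many projections onto $C$ and members of $\mathcal L$ lead to a point of norm greater than $r$.

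The family $\mathcal L$ does not depend on $k$, and $r$ can be taken arbitrarily large. Concatenating these finite sequences produces an unbounded sequence, so (ii) fails. ∎

We now return to nonconvex programs and prove a converse of Theorem 3.1. The use of Mirkil's theorem follows Martínez-Legaz, Noll and Sosa [19].

**Theorem 3.4**

*For a nonempty closed convex set $\Delta\subset\mathbb R^n$, the following are equivalent:*

*(i) $\Delta$ is asymptotically linear.*

*(ii) Let $D\subset\mathbb R^{n+1}$ be any nonempty compact convex set, $f$ any quadratic function that attains its minimum on $\Delta\times D$, and $\mathcal L$ any finite family of hyperplanes in $\mathbb R^{2n+1}$. Then every sequence generated by proximal steps of arbitrary sizes for $f$ on $\Delta\times D$, and by projections onto members of $\mathcal L$, is bounded.*

*Proof.* If (i) holds, then $\Delta\times D$ is asymptotically linear, and so are hyperplanes. Hence (ii) follows from the last assertion of Theorem 3.1.

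Assume (ii), and translate so that $0\in\Delta$. Taking $D=\{0\}$ and $f=0$, we see from Theorem 3.3 that $\Delta\times\{0\}$ has bounded lifting. Hence so does $\Delta$.

*Step 1.* We prove the following assertion.

(E) *If $Q$ is positive semidefinite and $\langle c,v\rangle\ge0$ for all $v\in0^+\Delta\cap\ker Q$, then $\frac12\langle Qx,x\rangle+\langle c,x\rangle$ is bounded below on $\Delta$.*

Put

$$f(x,p)=\tfrac12\langle Qx,x\rangle+\langle p,x\rangle,\qquad\nu(p)=\inf_{x\in\Delta}f(x,p).$$

Then $\nu(p)=-G^*(-p)$, where $G=f(\cdot,0)+\iota_\Delta$. So $\nu$ is concave and upper semicontinuous, and $\nu(0)=0$. The recession function of $G$ is the indicator of $0^+\Delta\cap\ker Q$. It is also the support function of $\operatorname{dom}G^*$ [12, Theorem 13.3]. Hence $c$ lies in the closure of $\operatorname{dom}\nu=\{\nu>-\infty\}$.

Suppose that $\nu(c)=-\infty$. Choose $c^k\to c$ in the relative interior of $\operatorname{dom}\nu$. Then $\nu(c^k)\to-\infty$, and we may assume $\nu(c^k)<-1$. Since $\nu$ is continuous on the segment $[0,c^k]$, there is $p^k=t_kc^k$ with $0<t_k<1$ and $\nu(p^k)=-1$.

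From $t_k\Delta\subset\Delta$ and $f(tx,tp)=t^2f(x,p)$, we obtain $-1\le t_k^2\nu(c^k)$. Thus $p^k\to0$. Each $p^k$ lies in the relative interior of $\operatorname{dom}\nu$. So $G^*$ is subdifferentiable at $-p^k$ [12, Theorem 23.4], which means that $f(z^k,p^k)=-1$ for some $z^k\in\Delta$.

Identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subset\mathbb R^{n+1}$, and let $D$ be the closed convex hull of the points $p^k$. Then $D$ is compact and $\nu\ge-1$ on $D$. So $f$ attains its minimum $-1$ on $\Delta\times D$. By Lemma 2.4, projections onto a fixed finite family $\mathcal L$ can bring $p$ arbitrarily close to any point of $D$ without changing $x$.

Fix $k$, put $r=1/(2\|p^k\|)$, and choose $\varepsilon>0$ with $\varepsilon(1+r)(r+\|z^k\|)\le1/4$. From any starting point, repeat the following two operations:

1. Move to a point $(x,p)$ with the same $x$ and with $\|p-p^k\|\le\varepsilon$.
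2. Take a proximal step of size $\varepsilon$, arriving at $(x^+,p^+)$.

The proximal step satisfies

$$p^+=P_D(p-\varepsilon x^+),\qquad x-x^+\in\varepsilon\big(Qx^++p^++N_\Delta(x^+)\big).$$

If $\|x^+\|\le r$, then $\|p^+-p^k\|\le\varepsilon(1+r)$ and $f(x^+,p^k)\ge-1/2$. Hence $f(x^+,p^+)-f(z^k,p^+)\ge1/4$. Since $f(\cdot,p^+)$ is convex, we get $\langle x-x^+,x^+-z^k\rangle\ge\varepsilon/4$, and so

$$\|x^+-z^k\|^2\le\|x-z^k\|^2-\varepsilon/2.$$

This decrease cannot continue indefinitely. So $\|x^+\|>r$ after finitely many repetitions. Doing this successively for $k=1,2,\dots$ produces an unbounded sequence, contrary to (ii). This proves (E).

*Step 2.* We show that $\Gamma=0^+\Delta$ is polyhedral. Otherwise, Lemma 2.5 gives a linear map $\pi$ into $\mathbb R^2$ and a point $w\in\overline{\pi(\Gamma)}\setminus\pi(\Gamma)$. This is a nonzero boundary point of $\overline{\pi(\Gamma)}$. Choose linear forms $\alpha,\beta$ on $\mathbb R^2$ with $\ker\alpha=\mathbb Rw$ and $\beta(w)=1$.

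No positive multiple of $w$ lies in $\pi(\Gamma)$, so $\beta\le0$ on $\pi(\Gamma)\cap\ker\alpha$. By (E), the function $\alpha(\pi x)^2-\beta(\pi x)$ is bounded below on $\Delta\supset\Gamma$. Then $\alpha^2-\beta$ is bounded below on $\overline{\pi(\Gamma)}$. This is impossible, since its value at $tw$ is $-t$.

*Step 3.* Write $\Gamma=\{v:\langle a_i,v\rangle\ge0,\ i=1,\dots,l\}$. By (E) with $Q=0$, each $\langle a_i,\cdot\rangle$ is bounded below on $\Delta$.

Let $x^k\in\Delta$, $\|x^k\|\to\infty$, $x^k/\|x^k\|\to v$ and $\delta>0$. Suppose that $x^k-\delta v\notin\Delta$ along a subsequence. Passing to a further subsequence, we find a set $J$ of indices such that $\langle a_i,x^k\rangle$ is bounded for $i\in J$ and tends to $+\infty$ for $i\notin J$. In particular, $\langle a_i,v\rangle=0$ for $i\in J$.

Bounded lifting provides a bounded sequence $b^k\in\Delta$ with $\langle a_i,b^k\rangle=\langle a_i,x^k\rangle$ for $i\in J$. Then $x^k-\delta v-b^k\in\Gamma$ for large $k$. Hence $x^k-\delta v\in\Delta+\Gamma=\Delta$, a contradiction. This proves (i). ∎

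We close with three examples. The first is covered by Theorem 3.1 but not by Theorems 1.2 and 1.3.

**Example 3.1**

Let $H=\mathbb R\times\ell^2$ and $\Delta=\{(t,x):|x_i|\le t\text{ for all }i\}$. For $a^1,\dots,a^m\in\ell^2$, put

$$f_j(t,x)=t^2-x_j^2+\sum_{i\ne j}(x_i-a^j_i)^2.$$

Each $f_j$ is nonconvex, and it is nonnegative but not coercive on $\Delta$. Its quadratic part $\|(t,x)\|^2-2x_j^2$ is a Legendre form. The cone $K_j$ consists of the two rays spanned by $(1,\pm e_j)$.

Suppose that $(t_k,x^k)\in\Delta$ tends to infinity and its direction converges strongly to one of these rays. Then $x^k_j/t_k\to\pm1$ and $\sup_{i\ne j}|x_i^k|/t_k\to0$. So $(t_k,x^k)-(1,\pm e_j)\in\Delta$ for large $k$, and Theorem 3.1 applies.

The second example shows that solvability and bounded lifting of the constraint set do not suffice for a nonconvex objective.

**Example 3.2**

Let $\psi(s)=s^2/(1+s^4)$. Since $\psi''\ge-32/9$, the function $h(s)=2s^2+\psi(s)$ is convex. Let $\Delta=\{x\in\mathbb R^2:x_2\ge h(x_1)\}$, so that $0^+\Delta=\mathbb R_+e_2$. This set has bounded lifting. Indeed, a linear map with $\pi e_2\ne0$ is proper on $\Delta$, and for a map with kernel $\mathbb Re_2$ the points $(s,h(s))$ serve as lifts.

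The function $f(x)=x_2-2x_1^2$ satisfies $f(x)\ge\psi(x_1)\ge0$ on $\Delta$, and it attains its minimum at the origin. Start at $x^0=(3,h(3))$, and let $x^{k+1}$ minimize $f+\frac12\|\cdot-x^k\|^2$ on $\Delta$. Then $f(x^k)\le9/82$, and the lengths of the steps are less than $1$ and tend to $0$. Since $\psi\ge4/17$ on $[1,2]$, we have $x_1^k>2$ for all $k$.

A cluster point would be a KKT point, hence a boundary point with $\psi'(x_1)=0$. There is no such point with $x_1\ge2$. Therefore $\|x^k\|\to\infty$.

In the counterexamples from [11] recalled in Section 1, divergence is caused by a distance that is not attained. The third example shows that this is not the only obstruction.

**Example 3.3**

The set

$$C=\{x\in\mathbb R^3:x_1^4\le x_2\le1,\ x_3\ge0,\ x_1^2\le x_2x_3\}$$

is closed and convex, with $0^+C=\mathbb R_+e_3$. Its projection along $e_3$ is the compact set $\{x_1^4\le x_2\le1\}$, and every linear map with $\pi e_3\ne0$ is proper on $C$. So all linear images of $C$ are closed, and the distance from $C$ to every affine subspace is attained.

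However, for $0<s\le1$, every lift of $(s,s^4)$ has $x_3\ge s^{-2}$. Thus $C$ does not have bounded lifting. By Theorem 3.3, some sequence of projections onto $C$ and finitely many planes is unbounded.

## 4. Conclusion

The hypotheses of the Frank–Wolfe type theorem in [4] keep the proximal iterations of finitely many nonconvex programs bounded in every order, provided the step sizes are bounded away from zero (Theorem 3.1). In $\mathbb R^n$, asymptotic linearity is exactly the right condition, in the sense of Theorem 3.4. For projections in $\mathbb R^n$, the exact condition is bounded lifting (Theorem 3.3), and this condition carries Meshulam's theorem from polyhedra to convex polynomial programs with finite value (Corollary 3.1).

Both converse results are proved only in finite dimension. For convex functions other than indicators, we have shown only that bounded lifting is sufficient. The constants $R$ and $\kappa$ come from compactness arguments and are not explicit.
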